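# What Is the Spectrum of Softmax Attention at Low Temperature? Gaussian Equivalence Ends at $\beta=\sqrt{\tfrac12\log n}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The singular values of the attention matrix govern how a transformer layer mixes tokens at initialization. Their limiting law is known when the inverse temperature $\beta$ is constant and the head dimension $d$ is proportional to the context length $n$. There it agrees with the law of a Gaussian surrogate. Long-context models, however, have $d\ll n$ and often let $\beta$ grow with $n$. For independent normalized queries and keys, we **determine the singular value law for every growing head dimension and every inverse temperature bounded away from zero.**

- Gaussian equivalence holds for every inner-product kernel on the sphere that satisfies Lindeberg's condition, however slowly $d$ grows.
- For attention with $d\gg\log n$ and $\beta=b\sqrt{\log n}$, the law is Marchenko–Pastur for $0<b\le1/\sqrt2$. It is that of a Lévy matrix for $1/\sqrt2<b\le\sqrt2$, and that of a heavy-tailed Markov matrix for $b>\sqrt2$. In smaller dimension, one explicit tail index determines the phase.
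- For $d\gg\log n$, the gap below the top singular value closes before either transition, at $b=2-\sqrt2$.

## 1 Introduction

Transformers [VSP+17] move information between tokens by multiplying with a row-stochastic attention matrix. If this matrix has one dominant singular value, the tokens are pushed toward a common vector. This rank collapse has motivated a random matrix theory of attention at initialization [NNT24].

The strongest results concern constant temperature. Hayase, Collins and Karakida [HCK25] proved a *Gaussian equivalence*: for fixed $\beta$ and $d\asymp n$, the rescaled singular values follow the law of a linear Gaussian model. They also identified a threshold for their linearization. In the same regime, Jerschow [Jer26] showed that the top singular value is the only outlier.

However, attention with constant $\beta$ spreads over a constant fraction of the context. It becomes selective only when $\beta$ reaches the order $\sqrt{\log n}$ [GG25]. At that scale the weights are heavy-tailed, and no polynomial of bounded degree approximates the exponential. The $n^2$ weights are also strongly dependent, since they are functions of only $2nd$ numbers. To our knowledge, the following question has remained open:

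> *How far does Gaussian equivalence extend, and what is the spectrum of attention once it fails?*

**Our Contributions.**

- We prove Gaussian equivalence for arbitrary $n$-dependent inner-product kernels, assuming only $d\to\infty$, a variance bound and Lindeberg's condition (see Section 4).
- We give the **complete bulk phase diagram** of attention, including both critical points (see Section 5).
- We locate the threshold at which the spectral gap closes (see Section 6).
- We transfer the attention results to Gaussian queries and keys, the model of [HCK25, Jer26], whenever $d\gg\log^3n$ (see Section 7).

## 2 Related Work

**Attention at Initialization.** Besides the spectral results above, several works study how $\beta$ should scale with $n$ [GG25, BCL+26, HK26]. A single attention row is a random energy model [Der81]. Sums of random exponentials have two critical points, one for the law of large numbers and one for the central limit theorem [BBM05]. Our two bulk transitions occur at these points. The law of one row does not determine the spectrum, because all rows share the same keys.

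**Random Kernel Matrices.** Gaussian equivalence is known for $d\asymp n$ [CS13, PW17, BP21] and when $n$ is a power of $d$ [LY22, DLMY23]. Sparse geometric graphs are treated in [CZ25]. Cactus graphs give the leading moments in [BP21], and decompositions along small edge cuts are used to bound graph sums in [MS12]. We combine this framework with a spanning-tree packing argument and a decay estimate that is uniform over all harmonic degrees. These two ingredients remove any relation between $n$ and $d$.

**Heavy-Tailed Matrices.** Our low-temperature limit laws were discovered for independent weights [BDG09, BCC11, BCCP17]. We use the local convergence method of the last two papers. That sparse geometric graphs resemble branching processes in high dimension goes back to Penrose [Pen96].

## 3 Preliminary

**Assumption.** Throughout, $n\to\infty$ and the following hold.

- **Growing dimension.** $d=d_n\to\infty$, at any rate.
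- **Temperature.** $\beta=\beta_n\ge\beta_0$ for a constant $\beta_0>0$.
- **Normalized queries and keys.** $q_1,\dots,q_n,k_1,\dots,k_n$ are independent and uniform on $\mathbb S^{d-1}$.

All limits of random quantities are in probability.

**Definition 3.1** (Attention matrix). Let $\lambda:=\beta\sqrt d$ and $W_{ij}:=\exp(\lambda\langle q_i,k_j\rangle)$, so that each logit has variance $\beta^2$. The attention matrix is $A:=\mathrm{diag}(W\mathbf 1_n)^{-1}W$.

### 3.1 Gaussian Equivalence

For $B\in\mathbb R^{n\times n}$ with singular values $\sigma_1\ge\dots\ge\sigma_n$, and for $u>0$, define
$$\nu(B):=\frac1n\sum_j\delta_{\sigma_j^2},\qquad \Phi_u(B):=\frac1n\sum_j\frac1{1+u\sigma_j^2}.$$
The measures $\nu(B)$ converge weakly to a probability measure $\nu$ if and only if $\Phi_u(B)\to\int(1+ux)^{-1}\nu(\mathrm dx)$ for all $u>0$.

Let $S:=\langle q_1,k_1\rangle$. Its density is $\varphi(s)=\kappa_d(1-s^2)^{(d-3)/2}$. Let $P_\ell$ be the Gegenbauer polynomial of degree $\ell$ for $\mathbb S^{d-1}$, with $P_\ell(1)=1$. Let $N_\ell$ be the dimension of the spherical harmonics of degree $\ell$. For a *kernel* $f:[-1,1]\to\mathbb R$, put
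$$B[f]:=\big(f(\langle q_i,k_j\rangle)\big)_{i,j},\qquad \|f\|_2^2:=n\,\mathbb E f(S)^2,\qquad \hat f_\ell:=n\,\mathbb E[f(S)P_\ell(S)].$$

**Definition 3.2** (Gaussian prediction). $M_f(u)$ is the unique $M\in(0,1]$ with
$$M+\frac1n\sum_{\ell\ge0}N_\ell\,\frac{u\hat f_\ell^2M^2}{1+u\hat f_\ell^2M^2}=1. \tag{1}$$

The left side increases in $M$, so the solution is unique. Equation (1) is the free-probability equation for the surrogate in which the spherical harmonics of the $q_i$ and $k_j$ are replaced by independent Gaussians. The Marchenko–Pastur law $\mathsf{MP}$ on $[0,4]$ corresponds to $M+uM^2=1$.

**Problem Definition I: Range of Gaussian equivalence.** Let
$$c_n:=\frac{\sqrt n\,\mathbb Ee^{\lambda S}}{\sqrt{\mathrm{Var}\,e^{\lambda S}}},\qquad f^{\rm att}(s):=\frac{e^{\lambda s}-\mathbb Ee^{\lambda S}}{\sqrt{n\,\mathrm{Var}\,e^{\lambda S}}}.$$
Decide when $\Phi_u(c_nA)-M_{f^{\rm att}}(u)\to0$ for all $u>0$.

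This prediction is explicit. We have $\hat f^{\rm att}_0=0$, and for $\ell\ge1$ the coefficient $\hat f^{\rm att}_\ell$ is proportional to the Bessel function $I_{\ell+d/2-1}(\lambda)$.

### 3.2 Tail Index and Limit Laws

**Definition 3.3** (Tail index). Define $t_n$ by $\Pr[S>t_n]=1/n$. Set $h_n:=n\varphi(t_n)$ and
$$\alpha_n:=h_n/\lambda .$$
We also use the rescaled weight $w(s):=e^{\lambda(s-t_n)}$ and the normalizations
$$z_n:=n\,\mathbb E\min\{w(S),1\},\qquad y_n^2:=n\,\mathbb E\min\{w(S),1\}^2.$$

For $d\gg\log n$, Fact A.3 and Lemma C.1 give $\alpha_n\sim\sqrt{2\log n}/\beta$.

**Fact 3.4** (Pareto model). Let $X\in\mathbb R^{n\times n}$ have independent entries with $\Pr[X_{ij}>x]=x^{-\alpha}$ for $x\ge1$.

- For $\alpha\in(0,2)$, $\nu(n^{-1/\alpha}X)$ converges to a deterministic probability measure $\mathsf{Levy}_\alpha$ [BDG09, BCC11].
- For $\alpha\in(0,1)$, $\nu(\mathrm{diag}(X\mathbf 1_n)^{-1}X)$ converges to a deterministic probability measure $\mathsf{Markov}_\alpha$ [BCCP17].

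**Problem Definition II: The remaining phases.** Find the scale and the limit law of the singular values of $A$ wherever Gaussian equivalence does not apply.

## 4 Theoretical Insight I: Gaussian Equivalence Holds in Every Growing Dimension

**Theorem 4.1.** Let $d\to\infty$, and let $f=f_n$ be kernels such that

- $\|f\|_2\le C_0$ for a constant $C_0$;
- $\|f\mathbf 1_{|f|>\delta}\|_2\to0$ for every $\delta>0$.

Then $\Phi_u(B[f])-M_f(u)\to0$ for every $u>0$.

*Proof sketch.* Moments are sums over Eulerian multigraphs, and the cactus graphs produce Eq. (1). Every other graph reduces to one containing a piece with two edge-disjoint spanning trees and a spare edge. Cauchy–Schwarz along the two trees bounds this piece, and the spare edge makes it vanish. The full proof is in Appendix B. ∎

**Discussion.** The second hypothesis is the Lindeberg condition used for matrices with independent entries. The kernel need not be smooth, and it may live on harmonics of unbounded degree. The theorem applies, for example, when $d\asymp\log\log n$.

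## 5 Theoretical Insight II: The Tail Index Determines the Phase

**Theorem 5.1.** Suppose that $\alpha_n\to\alpha\in[0,\infty]$.

- **Part 1.** If $\alpha>2$, then $\Phi_u(c_nA)-M_{f^{\rm att}}(u)\to0$ for every $u>0$.
- **Part 2.** If $\alpha=2$, then $\nu(z_nA/y_n)\to\mathsf{MP}$.
- **Part 3.** If $1\le\alpha<2$, then $\nu(z_nA)\to\mathsf{Levy}_\alpha$.
- **Part 4.** If $0<\alpha<1$, then $\nu(A)\to\mathsf{Markov}_\alpha$.
- **Part 5.** If $\alpha=0$, then $\nu(A)\to\mathrm{Poisson}(1)$.

Every sequence $(d_n,\beta_n)$ satisfying our assumption has a subsequence covered by the theorem.

*Proof sketch.* For $\alpha\ge2$, the squared norm of a typical row is shared by a growing number of entries, and Theorem 4.1 applies. For $\alpha<2$, boundedly many entries carry almost all of it. These entries form a graph that is locally the same tree as in the Pareto model. For $\alpha<1$, they also dominate the softmax denominator. The full proof is in Appendix C. ∎

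**Corollary 5.2.** Let $d\gg\log n$, $\beta\to\infty$ and $\beta/\sqrt{\log n}\to b<\infty$.

- **Part 1.** Let $b<1/\sqrt2$ and $r_n:=\beta^2\log(d/\beta^2)/\log n$. If $\liminf r_n>1$, which is automatic for $b>0$, then $\nu(c_nA)\to\mathsf{MP}$. If $\limsup r_n<1$, then $\nu(c_nA)\to\delta_0$.
- **Part 2.** If $b>1/\sqrt2$, then Gaussian equivalence fails: Eq. (1) predicts $\mathsf{MP}$, whereas $\nu(c_nA)\to\delta_0$.

The proof is in Appendix D.1.

**Discussion.** For $d\gg\log n$ we obtain the following diagram.

| $b=\lim\beta/\sqrt{\log n}$ | Scale of singular values | Law of their squares |
|---|---|---|
| $0<b\le1/\sqrt2$ | $n^{-(1-b^2)/2+o(1)}$ | $\mathsf{MP}$ |
| $1/\sqrt2<b\le\sqrt2$ | $n^{-(1-b/\sqrt2)^2+o(1)}$ | $\mathsf{Levy}_{\sqrt2/b}$ |
| $\sqrt2<b<\infty$ | $1$ | $\mathsf{Markov}_{\sqrt2/b}$ |
| $b=\infty$ | $1$ | $\mathrm{Poisson}(1)$ |

## 6 Theoretical Insight III: The Spectral Gap Closes First

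**Theorem 6.1.** Let $d\gg\log n$ and $\beta/\sqrt{\log n}\to b\in[0,\infty]$.

- **Part 1.** If $b<2-\sqrt2$, then $\sigma_1(A)\to1$ and $\sigma_2(A)\to0$.
- **Part 2.** If $b>2-\sqrt2$, then $\sigma_m(A)\ge1-o(1)$ with high probability, for every fixed $m$.

*Proof sketch.* The largest of the $n^2$ weights is $n^{2b+o(1)}$, and the mean row sum is $n^{1+b^2/2+o(1)}$. The exponents first meet at $2-\sqrt2$. Below this point, matrix concentration applies. Above it, many rows are close to distinct coordinate vectors. The full proof is in Appendix D.2. ∎

## 7 Theoretical Insight IV: Gaussian Queries and Keys Have the Same Spectrum

**Proposition 7.1.** Let $d\gg\log^3n$. Theorem 5.1, Corollary 5.2 and Theorem 6.1 also hold for $A^G:=\mathrm{softmax}(\beta QK^\top/\sqrt d)$, where $Q,K\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,1)$ entries.

The proof is in Appendix D.3.

## 8 Conclusion and Future Discussion

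We determined the bulk singular value law of random softmax attention from constant temperature down to zero temperature.

**Takeaway 1: A typical row gives an incomplete picture of rank collapse.** Typical rows concentrate on a few keys only for $b>\sqrt2$. The gap has already closed at $b\approx0.586$, and the bulk has left the Gaussian phase at $b\approx0.707$.

**Takeaway 2: Small heads suffice for a full spectrum.** At $\beta\asymp\sqrt{\log n}$, every $d\gg\log n$ gives the same limit law as $d\asymp n$, although the logit matrix has rank at most $d$.

**Future Direction 1: Eigenvalues.** The law of the complex eigenvalues requires bounds on small singular values, which we do not prove.

**Future Direction 2: Structured inputs.** Causal masks and correlated queries and keys break symmetries that our proofs use.

---

# Appendix

## A Preliminary

### A.1 Notations

Let $L:=\min\{d,\log n\}$, which tends to infinity. We assume $d\ge6$. Let $\mu$ be $n$ times the uniform probability measure on the sphere.

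We write $f(x,y)$ for $f(\langle x,y\rangle)$. Then $\|f\|_p$ denotes the $L^p(\mu)$ norm of $f(x,\cdot)$, which does not depend on $x$. We write $\|f\|_{\rm op}$ for the norm of $f$ as an integral operator on $L^2(\mu)$, and $f*g$ for the kernel of the composition. Finally, $\|f\|_{\rm tr}:=\frac1n\sum_\ell N_\ell|\hat f_\ell|$.

### A.2 Basic Facts

**Fact A.1** (Perturbation). Let $E=B-B'$. Interlacing and Mirsky's inequality give
$$|\Phi_u(B)-\Phi_u(B')|\le\min\Big\{\frac{\mathrm{rank}\,E}{n},\ \sqrt{\frac un}\,\|E\|_F,\ \frac{\sqrt u}{n}\sum_{i,j}|E_{ij}|\Big\}.$$

**Fact A.2** (Spherical harmonics; see [DX13]). The operator $f$ has eigenvalue $\hat f_\ell$ on the harmonics of degree $\ell$. Moreover,
$$f=\frac1n\sum_\ell N_\ell\hat f_\ell P_\ell,\qquad \|f\|_2^2=\frac1n\sum_\ell N_\ell\hat f_\ell^2,\qquad |P_\ell|\le1,\qquad \mathrm{rank}\,B[P_\ell]\le N_\ell .$$
If $\|f\|_{\rm tr}<\infty$, we use the continuous version of $f$, which satisfies $\|f\|_\infty\le\|f\|_{\rm tr}$. We have
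$$\|f*g\|_{\rm tr}\le\|f\|_2\|g\|_2,\qquad \|f*g\|_2\le\|f\|_2\|g\|_{\rm op},\qquad \|f\|_{\rm op}\le\|f\|_1.$$
If $\xi$ is a coordinate of a uniform point of $\mathbb S^{d-2}$, Gegenbauer's product formula reads
$$P_\ell(s)^2=\mathbb E\,P_\ell\big(s^2+(1-s^2)\xi\big).$$

**Fact A.3** (Caps). The constant $\kappa_d$ increases with $d$ and has order $\sqrt d$. The variable $\sqrt dS$ converges in law to $\mathcal N(0,1)$, and $\mathbb Ee^{\gamma\sqrt dS}\le e^{\gamma^2/2}$. For $s\in[0,1]$,
$$\Pr[|S|\ge s]\le(1-s^2)^{(d-1)/2}.$$
If $d\gg\log n$, then for fixed $t\ge0$ and for $\beta/\sqrt{\log n}\to b<\infty$,
$$\Pr[\sqrt dS>t\sqrt{\log n}]=n^{-t^2/2+o(1)},\qquad \mathbb Ee^{\lambda S}=n^{b^2/2+o(1)}.$$

The cap bound follows from the substitution $1-x^2=(1-s^2)(1-y^2)$ in $\int_s^1\varphi(x)\,\mathrm dx$. The lower bounds in the last display follow by integrating over an interval of length $d^{-1/2}$.

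### A.3 Tools

**Lemma A.4** ([Tut61, NW61]). A multigraph has two edge-disjoint spanning trees if and only if every partition of its vertices into $p$ parts has at least $2(p-1)$ crossing edges.

**Lemma A.5** (Rudelson's inequality [Rud99, Oli10]). For independent random vectors $v_1,\dots,v_n$ in a Hilbert space, with $n\ge2$ and $C$ an absolute constant,
$$\mathbb E\Big\|\sum_iv_i\otimes v_i\Big\|\le2\Big\|\sum_i\mathbb E\,v_i\otimes v_i\Big\|+C\log n\cdot\mathbb E\max_i\|v_i\|^2.$$

## B Gaussian Equivalence

Let $[f]:=\max\{\|f\|_\infty,\|f\|_2,\|f\|_{\rm op}\}$. We call a sequence of kernels *diffuse* if $[f]=O(1)$ and $n\Pr[|f(S)|>\delta]\to0$ for every $\delta>0$.

For a loopless multigraph $H=(V,E)$ with a kernel $f_e$ on each edge, define
$$\tau(H):=\frac1n\int\prod_{e=\{a,b\}\in E}f_e(x_a,x_b)\,\mathrm d\mu^{V}.$$
By rotation invariance, $\tau(H)$ is also the integral over all variables but one, without the factor $1/n$.

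### B.1 Main Result 1: Proof of Theorem 4.1

**Step 1: Truncation.** The left side of Eq. (1) has slope at least $1$ in $M$. Hence a uniform change of $\epsilon$ in the sum moves the solution by at most $\epsilon$. In particular,
$$|M_f(u)-M_g(u)|\le u\|f-g\|_2\|f+g\|_2 .$$
Also, $\mathbb E\|B[f-g]\|_F^2=n\|f-g\|_2^2$. By the second hypothesis and Fact A.1, we may therefore assume $\|f\|_\infty\to0$.

Fix $R>1$. Let $g$ be the part of $f$ on the degrees with $|\hat f_\ell|>R$. These degrees have total dimension at most $C_0^2n/R^2$. Replacing $f$ by $v:=f-g$ thus changes both $\Phi_u$ and $M_f(u)$ by at most $C_0^2/R^2$. So it suffices to prove the theorem for $v$, with $R$ fixed.

We have $\|g\|_{\rm tr}\le C_0^2/R$ and $\|g\|_2\le C_0$. Lemma B.2 then gives $n\Pr[|g(S)|>\delta]\to0$ for each $\delta>0$. Since $\|v\|_{\rm op}\le R$, the kernel $v$ is diffuse.

**Step 2: Moments.** Let $B=B[v]$ and fix $p$. Grouping the terms of the trace by their pattern of equal indices gives
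$$\frac1n\,\mathbb E\,\mathrm{tr}(BB^\top)^p=\sum_\rho(1+o(1))\,\tau(H_\rho).$$
Here $\rho$ ranges over the partitions of the vertices of a $2p$-cycle that never join an odd vertex to an even one. The quotient multigraph $H_\rho$ carries $v$ on every edge. It is connected and loopless, and all its degrees are even.

If two blocks of $\rho$ cross, the four arcs between the crossing points give four edge-disjoint paths between two vertices of $H_\rho$. Then $\tau(H_\rho)\to0$ by Lemma B.1.

If $\rho$ is noncrossing, then $H_\rho$ is a cactus whose cycles are the blocks of the Kreweras complement of $\rho$ (see [NS06] for this bijection). The parity restriction says exactly that all these cycles are even. By rotation invariance, $\tau$ factors at cut vertices. A cycle of length $2j$ contributes
$$m_j:=\frac1n\sum_\ell N_\ell\hat v_\ell^{2j}=\int t^{j-1}\pi_n(\mathrm dt),\qquad \pi_n:=\frac1n\sum_\ell N_\ell\hat v_\ell^2\,\delta_{\hat v_\ell^2}.$$
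Therefore
$$\frac1n\,\mathbb E\,\mathrm{tr}(BB^\top)^p=\sum_{\rho'}\prod_{J\in\rho'}m_{|J|/2}+o(1), \tag{2}$$
where $\rho'$ ranges over the noncrossing partitions of $2p$ points into blocks of even size.

**Step 3: The equation.** The measures $\pi_n$ live on $[0,R^2]$ and have mass at most $C_0^2$. It suffices to treat subsequences along which $\pi_n\to\pi$ weakly. We now write $m_j$ for the limiting values.

The moments in Eq. (2) converge and grow at most exponentially in $p$. Hence $\mathbb E\nu(B)$ converges to a compactly supported law $\nu$. Let $F(z):=\int(1-zx)^{-1}\nu(\mathrm dx)$. Decomposing by the block that contains the first point gives, for small $|z|$,
$$F(z)=1+\sum_{j\ge1}m_jz^jF(z)^{2j}.$$
So $M=F(-u)$ satisfies
$$M+\int\frac{uM^2}{1+tuM^2}\,\pi(\mathrm dt)=1$$
for small $u>0$, and by analyticity for all $u>0$. Equation (1) for $v$ is the same equation with $\pi_n$ in place of $\pi$. Thus $M_v(u)$ and $\mathbb E\Phi_u(B)$ both tend to $F(-u)$.

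Resampling one query or key changes one row or column of $B$, and so changes $\Phi_u(B)$ by at most $1/n$. The Efron–Stein inequality gives $\mathrm{Var}\,\Phi_u(B)=O(1/n)$. ∎

### B.2 Bounding Graph Integrals

**Lemma B.1.** Let $H$ be a fixed connected loopless multigraph in which all degrees are even.

- **Part 1.** $|\tau(H)|\le\prod_e[f_e]$.
- **Part 2.** Suppose that every edge carries the same diffuse kernel $v$, and that two distinct vertices are joined by four edge-disjoint paths. Then $\tau(H)\to0$.

*Proof.* Let $\partial U$ be the set of edges leaving a vertex set $U$. Its size is always even. Choose an inclusion-minimal nonempty set $U$ with $|\partial U|\le2$, allowing $U=V$. Let $J(U)$ be the value of $\tau$ on the induced graph $H[U]$ with the kernels $|f_e|$. For a single vertex, $J(U)=1$.

**Two trees.** Suppose $|U|\ge2$. By minimality, every nonempty proper subset of $U$ has at least four outgoing edges. A partition of $U$ into $p\ge2$ parts therefore has at least $(4p-2)/2=2p-1$ crossing edges. By Lemma A.4, $H[U]$ has two edge-disjoint spanning trees $T_1,T_2$ that avoid any one prescribed edge. By exchanging that edge into $T_1$, we can instead make the trees contain it. For any such pair of trees,
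$$J(U)\le\prod_{e\in T_1\cup T_2}\|f_e\|_2\prod_{e\in H[U]\setminus(T_1\cup T_2)}\|f_e\|_\infty. \tag{3}$$
To see this, bound the other edges by their suprema, apply Cauchy–Schwarz to separate $T_1$ from $T_2$, and integrate each tree from its leaves.

**Contraction.** If $U=V$, then $|\tau(H)|\le J(U)$. Otherwise $\partial U$ consists of two edges, with kernels $f_1$ and $f_2$. Integrating out $U$ replaces them by one edge with kernel
$$f'(x,y)=\langle f_1(x,\cdot),\,Gf_2(\cdot,y)\rangle_{L^2(\mu)} .$$
If the two edges meet $U$ at the same vertex, $G$ is $\tau(H[U])$ times the identity. If not, $G$ is a rotation-invariant kernel with $\|G\|_1\le J(U)$. In both cases $\|G\|_{\rm op}\le J(U)$. It follows that
$$\|f'\|_\infty\le\|f_1\|_2\|f_2\|_2J(U),\quad \|f'\|_2\le\|f_1\|_2\|f_2\|_{\rm op}J(U),\quad \|f'\|_{\rm op}\le\|f_1\|_{\rm op}\|f_2\|_{\rm op}J(U),$$
and hence
$$[f']\le[f_1][f_2]\,J(U). \tag{4}$$
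If the new edge is a loop, we delete it and keep the constant factor $f'(x,x)$. The resulting graph is smaller, connected and loopless, and has even degrees.

**Proof of Part 1.** Use induction on the number of vertices, together with Eqs. (3) and (4).

**Proof of Part 2.** As long as a vertex of degree two exists, contract it. This preserves the two given vertices and four edge-disjoint paths between them. It produces bounded constant factors and edges carrying powers $v^{*j}$. For $j\ge2$, these powers have bounded trace, $L^2$ and operator norms by Fact A.2, so they are diffuse by Lemma B.2.

When the process stops, at least two vertices remain, and all degrees are at least four. So the minimal set $U$ has $|U|\ge2$. Pick an edge $e$ of $H[U]$ and split its kernel as
$$|f_e|=|f_e|\mathbf 1_{|f_e|\le\delta}+|f_e|\mathbf 1_{|f_e|>\delta}.$$
For the first term, apply Eq. (3) with trees that avoid $e$, which gives $O(\delta)$. The second term has $L^2$ norm $o(1)$, so Eq. (3) with trees that contain $e$ gives $o(1)$. Hence $J(U)\to0$. If $U=V$ we are done. Otherwise Eq. (4) and Part 1 finish the proof. ∎

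### B.3 Decay of Kernels with Bounded Trace Norm

**Lemma B.2.** Let $\mathcal E:=\{s\in[-1,1]:(1-s^2)^{(d-1)/2}\le e^{-L/64}/n\}$. Then $n\Pr[S\in\mathcal E]\le e^{-L/64}$. For every kernel $g$ of finite trace norm and every $s\notin\mathcal E$,
$$g(s)^2\le2e^{-L/128}\,\|g\|_{\rm tr}\big(\|g\|_{\rm tr}+\|g\|_2\big).$$

*Proof.* The first claim follows from Fact A.3.

Let $g^+$ be the kernel with eigenvalues $|\hat g_\ell|$. It has the same trace and $L^2$ norms as $g$. With $T:=s^2+(1-s^2)\xi$, we have
$$g(s)^2\le\|g\|_{\rm tr}\cdot\frac1n\sum_\ell N_\ell|\hat g_\ell|P_\ell(s)^2=\|g\|_{\rm tr}\,\mathbb E g^+(T),$$
where the first step is Cauchy–Schwarz and the second is the product formula.

The density of $\xi$ is $\kappa_{d-1}(1-\xi^2)^{(d-4)/2}$, and
$$1-T^2=(1-s^2)(1-\xi^2)\Big(1+s^2\,\frac{1-\xi}{1+\xi}\Big).$$
So the density of $T$ divided by $\varphi$ equals
$$\frac{\kappa_{d-1}}{\kappa_d}\,(1-\xi^2)^{-1/2}(1-s^2)^{-(d-1)/2}\Big(1+s^2\,\frac{1-\xi}{1+\xi}\Big)^{-(d-3)/2}.$$
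For $|\xi|\le1/2$, this ratio is at most
$$\Gamma:=2(1-s^2)^{-(d-1)/2}(1+s^2/3)^{-(d-3)/2}.$$
Also, $\Pr[|\xi|>1/2]\le(3/4)^{(d-2)/2}\le e^{-d/12}$. Cauchy–Schwarz now gives
$$\mathbb Eg^+(T)\le\sqrt{\Gamma/n}\,\|g\|_2+e^{-d/12}\|g\|_{\rm tr}.$$

It remains to show $\Gamma/n\le2e^{-L/64}$. If $(1-s^2)^{(d-1)/2}\ge n^{-1/2}$, then $\Gamma/n\le2n^{-1/2}$, which suffices. Otherwise $s^2\ge1-e^{-L/d}\ge L/(2d)$. Using $\log(1+s^2/3)\ge s^2/4$, we get $(1+s^2/3)^{-(d-3)/2}\le e^{-L/32}$. Since $s\notin\mathcal E$, the bound follows. ∎

## C Bulk Spectrum of Attention

Write $\mathbf W:=B[w]$. The matrix $A$ is the row normalization of $\mathbf W$. Inside expectations and probabilities, $w$ means $w(S)$. We put $\psi:=-\log\varphi$, so that
$$\psi'(s)=\frac{(d-3)s}{1-s^2},\qquad \Big(\frac1{\psi'}\Big)'(s)=-\frac{1+s^2}{(d-3)s^2}. \tag{5}$$

### C.1 Main Result 2: Proof of Theorem 5.1

The proof uses Lemmas C.1–C.3, which are proved below.

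**Proof of Part 1.** The ratio $\mathbb Ee^{2\lambda S}/(\mathbb Ee^{\lambda S})^2$ increases with $\lambda$, because the log-moment generating function is convex. At $\beta=\beta_0$ it tends to $e^{\beta_0^2}$. Hence, for a constant $c>0$,
$$\varsigma_n^2:=n\,\mathrm{Var}\,w\ge c\,n\,\mathbb Ew^2\ge c\,y_n^2\to\infty,$$
where the last step is Lemma C.2.

In particular $\mathbb Ew/\varsigma_n\to0$. So for fixed $\delta$ and large $n$, the event $|w-\mathbb Ew|>\delta\varsigma_n$ forces $w>1$ and $|w-\mathbb Ew|\le w$. By Lemma C.1, $n\,\mathbb E[w^2;w>1]\le\alpha_n/(\alpha_n-2)=O(1)$. Thus $f^{\rm att}=(w-\mathbb Ew)/\varsigma_n$ satisfies the hypotheses of Theorem 4.1.

The matrices $B[f^{\rm att}]$ and $\mathbf W/\varsigma_n$ differ by rank one. Moreover $n\,\mathbb Ew-z_n=O(1)$ and $z_n\to\infty$, so $c_n\sim z_n/\varsigma_n$. Lemma C.2 finishes the proof.

**Proof of Part 2.** By Lemma C.2, we have $y_n\to\infty$, and it suffices to study $\mathbf W/y_n$. The expected fraction of rows with an entry above $R$ is at most $R^{-\alpha_n}$. On the other rows, replacing $w$ by $\min\{w,1\}$ changes $\mathbf W/y_n$ by expected squared Frobenius norm at most $nR^2/y_n^2=o(n)$. Letting $R\to\infty$, we may replace $\mathbf W/y_n$ by $B[v]$, where $v:=\min\{w,1\}/y_n$. This kernel has $\|v\|_2=1$ and $\|v\|_\infty\to0$.

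Set $\eta:=10^{-3}$, $s_j:=t_n-j\eta L/h_n$, and $f:=v\mathbf 1_{s>s_2}$. We first show $\|v-f\|_2\to0$.

Let $G(s):=n\,w(s)^2\varphi(s)$. Then $G(t_n)=h_n$ and $(\log G)'=2\lambda-\psi'$. Since $2\lambda\sim h_n\sim\psi'(t_n)$ and $\psi'$ increases, we have $(\log G)'\ge-o(h_n)$ for $s\le t_n$.

Fact A.3 gives $(d-3)t_n^2\le2L$. By Eq. (5), for $0<s\le s_1$,
$$\frac1{\psi'(s)}\ge\frac{1+\eta/2-o(1)}{h_n}.$$
Also $\psi'(s)\le0$ for $s\le0$. So $(\log G)'\ge\eta h_n/4$ for all $s\le s_1$, and
$$y_n^2\|v-f\|_2^2=\int_{s\le s_2}G(s)\,\mathrm ds\le\frac4\eta\exp\big(o(L)-\eta^2L/4\big)\to0 .$$

By Lemma C.1, the support of $f(x,\cdot)$ has $\mu$-measure at most $e^{2\eta L}$. Hence $\|f\|_1\le e^{\eta L}$. The kernel $g:=f*f$ then satisfies $\|g\|_{\rm tr}\le1$, $\|g\|_2\le e^{\eta L}$ and $\|g\|_1\le e^{2\eta L}$. Splitting the integral of $g^2$ according to $\mathcal E$ and using Lemma B.2,
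$$\frac1n\sum_\ell N_\ell\hat f_\ell^4=\|g\|_2^2\le e^{-L/64}+2e^{-L/256+\eta L/2}\,e^{2\eta L}\to0 .$$
Since $\|f\|_2\to1$, the sum in Eq. (1) tends to $uM^2$, uniformly for $M\in[0,1]$. Theorem 4.1 gives the limit $\mathsf{MP}$.

**Proof of Part 3.** By Lemma C.2, it suffices to study $\mathbf W$. Let $\mathbf W^\epsilon$ keep only the entries above $\epsilon$. Lemma C.1 gives
$$\frac1n\,\mathbb E\|\mathbf W-\mathbf W^\epsilon\|_F^2\le\int_0^\epsilon2x^{1-\alpha_n}\,\mathrm dx=\frac{2\epsilon^{2-\alpha_n}}{2-\alpha_n}.$$
The same bound, with $\alpha$ in place of $\alpha_n$, holds for the Pareto matrix $n^{-1/\alpha}X$. By Lemma C.3, the two truncated matrices have asymptotically equal $\Phi_u$. Let $\epsilon\to0$ and apply Facts A.1 and 3.4.

**Proof of Part 4.** Let $A^\epsilon$ be the row normalization of $\mathbf W^\epsilon$, with zero rows left unchanged. The distance $\|A_{i,*}-A^\epsilon_{i,*}\|_1$ is at most twice the fraction of the row sum that was removed.

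The entries of one row of $\mathbf W$ are independent. So, by Lemma C.1, the row sum is below $x$ with probability at most $e^{-x^{-\alpha}}+o(1)$. The expected removed mass is at most $\epsilon^{1-\alpha_n}/(1-\alpha_n)$. Therefore
$$\limsup_n\mathbb E\|A_{i,*}-A^\epsilon_{i,*}\|_1\le2e^{-x^{-\alpha}}+\frac{2\epsilon^{1-\alpha}}{(1-\alpha)x}. \tag{6}$$
This vanishes as $\epsilon\to0$ and then $x\to0$. The same estimate holds in the Pareto model. Apply Lemma C.3 and Facts A.1 and 3.4.

**Proof of Part 5.** Fix $a\in(0,1)$. Let $A^{(a)}$ be the attention matrix of the same vectors with $\lambda=h_n/a$. Let $H$ have a single $1$ in each row, at the largest logit. The largest softmax weight increases with $\lambda$, so for large $n$,
$$\|A_{i,*}-H_{i,*}\|_1\le\|A^{(a)}_{i,*}-H_{i,*}\|_1=2\big(1-\max_jA^{(a)}_{ij}\big). \tag{7}$$
By Lemma C.1, the rescaled weights of a row of $A^{(a)}$ converge to the points $\Gamma_j^{-1/a}$, where $\Gamma_1<\Gamma_2<\cdots$ is a unit-rate Poisson process. With Eq. (6), the expectation of the right side of Eq. (7) converges to
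$$e(a):=2\,\mathbb E\Big[1-\Gamma_1^{-1/a}\Big/\sum_j\Gamma_j^{-1/a}\Big].$$
Dominated convergence gives $e(a)\to0$ as $a\to0$.

The same limit holds for the Pareto model of index $a$ and its hard-max matrix $H'$. Part 4 and Fact A.1 then give
$$\limsup_n\mathbb E|\Phi_u(A)-\Phi_u(H')|\le3\sqrt u\,e(a).$$
For every $a$, the matrix $H'$ represents a uniformly random map from $\{1,\dots,n\}$ to itself. Its squared singular values are the in-degrees, whose empirical law tends to $\mathrm{Poisson}(1)$. Let $a\to0$. ∎

### C.2 Tails of the Weights

**Lemma C.1.** The following hold.

- **Part 1.** $n\Pr[S>t_n+y/h_n]\le e^{-y}$ for all real $y$. Equivalently, $n\Pr[w>x]\le x^{-\alpha_n}$ for all $x>0$.
- **Part 2.** $h_n\sim\psi'(t_n)$, and $n\Pr[S>t_n+y/h_n]\to e^{-y}$ locally uniformly in $y$.

*Proof.* The density $\varphi$ is log-concave, so $s\mapsto\log\Pr[S>s]$ is concave. Its slope at $t_n$ is $-h_n$, which proves Part 1.

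Since $\sqrt dS$ is asymptotically normal, $dt_n^2\to\infty$. Put $\gamma:=\psi'(t_n)$. By Eq. (5), we have $1/\gamma=o(\min\{t_n,1-t_n\})$, and $(1/\psi')'\to0$ uniformly on $[t_n/2,1)$. Hence $\psi'(t_n+y/\gamma)\sim\gamma$ locally uniformly in $y$, and
$$\varphi(t_n+y/\gamma)/\varphi(t_n)\to e^{-y}.$$
By convexity of $\psi$, this ratio is at most $e^{-y}$. Dominated convergence gives $\gamma\Pr[S>t_n+y/\gamma]/\varphi(t_n)\to e^{-y}$. Taking $y=0$ shows $\gamma\sim h_n$, and Part 2 follows. ∎

### C.3 Bounding the Softmax Denominator

**Lemma C.2.** Suppose that $\alpha_n\to\alpha\ge1$.

- **Part 1.** $z_n\to\infty$. If $\alpha\ge2$, then also $y_n\to\infty$.
- **Part 2.** For positive sequences $\gamma_n\sim\gamma_n'$, we have $\Phi_u(\gamma_nz_nA)-\Phi_u(\gamma_n'\mathbf W)\to0$.

*Proof.* Let $r\in\{1,2\}$ with $r\le\alpha$. If $\alpha<\infty$, Fatou's lemma gives
$$\liminf_n\,n\,\mathbb E\min\{w,1\}^r\ge\int_0^1rx^{r-1-\alpha}\,\mathrm dx=\infty.$$
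If $\alpha=\infty$, then for every $y>0$ the same quantity is at least $e^{-ry/\alpha_n}\,n\Pr[S>t_n-y/h_n]$, which tends to $e^y$. This proves Part 1.

The sum $\sum_j\min\{\mathbf W_{ij},1\}$ has mean $z_n$ and variance at most $z_n$. The remainder $\sum_j(\mathbf W_{ij}-1)_+$ is bounded in probability: it has one nonzero term on average, and its largest term is tight by Lemma C.1. So all but $o(n)$ row sums equal $(1+o(1))z_n$.

Up to a matrix of rank $o(n)$, therefore, $z_nA=D\mathbf W$ for a diagonal matrix $D$ with $\|D-I\|\to0$. Multiplication by $D$ changes each singular value by a factor $1+o(1)$, and hence changes $\Phi_u$ by $o(1)$ at every scale. ∎

### C.4 The Large Entries Form a Tree

**Lemma C.3.** Let $\alpha_n\to\alpha\in(0,2)$ and fix $\epsilon>0$. Let $B$ be $\mathbf W^\epsilon$ or $A^\epsilon$, and let $B'$ be built in the same way from $n^{-1/\alpha}X$. Then $\Phi_u(B)-\Phi_u(B')\to0$.

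*Proof.* Join query $i$ to key $j$, with mark $\mathbf W_{ij}$, when $\mathbf W_{ij}>\epsilon$. Let $\mathcal T$ be the branching tree in which the marks leading to the children of each vertex form a Poisson process of intensity $\alpha x^{-\alpha-1}\mathrm dx$ on $(\epsilon,\infty)$. We first show that the marked neighborhoods of two fixed queries, of any fixed radius, converge in law to those of two independent copies of $\mathcal T$.

Let $\chi:=\mathbf 1_{w>\epsilon}$, and let $\mathcal C(x)$ be the cap on which $\chi(x,\cdot)=1$. Then
$$\mu(\mathcal C(x))\to\epsilon^{-\alpha},\qquad \mu(\mathcal C(x)\cap\mathcal C(x'))=(\chi*\chi)(x,x').$$
The kernel $\chi*\chi$ has bounded trace and $L^2$ norms. By Lemma B.2, the overlap of two caps is $o(1)$, uniformly over $\langle x,x'\rangle\notin\mathcal E$.

Explore the graph breadth-first. Each step reveals the undiscovered vertices of the opposite side that lie in the cap of one discovered vertex. Stop once more than $K$ vertices have been found, for a fixed $K$. Given the history, the undiscovered vertices on each side are independent and uniform outside at most $K$ caps. Their intensity there is $(1+o(1))\mu$. By induction over the steps, we obtain the following.

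- With probability $1-o(1)$, no two discovered vertices have inner product in $\mathcal E$, because $n\Pr[S\in\mathcal E]\to0$. So their caps overlap in $\mu$-measure $o(1)$.
- Consequently, with probability $1-o(1)$, no new vertex lies in the cap of an earlier vertex other than its parent. So the discovered vertices induce a forest.
- The marks revealed at one step form a binomial process. Its intensity is within $o(1)$ of $n\Pr[w\in\mathrm dx]$ on $(\epsilon,\infty)$ in total variation. By Lemma C.1, it converges to the required Poisson process.

Letting $K\to\infty$ proves the local convergence. The Pareto model has the same local limit, since its edges and marks are independent.

Now set to zero every row and column of $B$ whose $\ell_1$ norm exceeds $\Delta$, and call the result $B_\Delta$. The expected fraction of affected rows and columns tends to zero as $\Delta\to\infty$, uniformly for large $n$. For $\mathbf W^\epsilon$ this follows from Lemma C.1. For $A^\epsilon$ it holds because the entries sum to at most $n$. By Schur's test, $\|B_\Delta\|\le\Delta$.

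The entry $((B_\Delta B_\Delta^\top)^p)_{ii}$ is a bounded function of a fixed-radius neighborhood of $i$. For all but countably many $\Delta$, this function is almost surely continuous under $\mathcal T$. Convergence for two roots then shows that every moment of $\nu(B_\Delta)$ converges in probability to a constant determined by $\mathcal T$. The same constants arise for $B'_\Delta$. Polynomial approximation on $[0,\Delta^2]$ gives $\Phi_u(B_\Delta)-\Phi_u(B'_\Delta)\to0$. Let $\Delta\to\infty$ and use the rank bound in Fact A.1. ∎

## D Explicit Thresholds

In this section $d\gg\log n$. Let $\theta_\ell:=\mathbb E[e^{\lambda S}P_\ell(S)]$. By the Funk–Hecke formula, $\theta_\ell$ is a positive multiple of $I_{\ell+d/2-1}(\lambda)$, with a factor that does not depend on $\ell$. The Bessel recurrence reads
$$\frac{\theta_\ell}{\theta_{\ell+1}}=\frac{2\ell+d}{\lambda}+\frac{\theta_{\ell+2}}{\theta_{\ell+1}}.$$
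It implies
$$\frac{\lambda}{2\ell+d+\beta^2}\le\frac{\theta_{\ell+1}}{\theta_\ell}\le\frac{\lambda}{2\ell+d}. \tag{8}$$

### D.1 Proof of Corollary 5.2

For $\ell\ge1$, let $p_\ell:=N_\ell(\hat f_\ell^{\rm att})^2/n$. These numbers sum to $1$ and are proportional to $N_\ell\theta_\ell^2$. We have
$$\frac{N_{\ell+1}}{N_\ell}=\frac{(2\ell+d)(\ell+d-2)}{(2\ell+d-2)(\ell+1)}.$$
Since $\beta^2=o(d)$, Eq. (8) gives $p_{\ell+1}/p_\ell\le\beta^2/(\ell+1)$ for all $\ell$, with asymptotic equality uniformly for $\ell\le2\beta^2$. As $\beta\to\infty$, the mass of $p$ therefore concentrates on the window $|\ell-\beta^2|\le\epsilon\beta^2$, for every $\epsilon\in(0,1)$. The degrees outside the window contribute $o(1)$ to Eq. (1). Inside the window, $\log N_\ell\sim\ell\log(d/\beta^2)$.

Suppose $\liminf r_n>1$ and take $\epsilon$ small. Then $(\hat f^{\rm att}_\ell)^2\le n/N_\ell\to0$ uniformly on the window, and Eq. (1) tends to $M+uM^2=1$.

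Suppose $\limsup r_n<1$ and take $\epsilon$ small. Then the window has total dimension $o(n)$, and Eq. (1) tends to $M=1$.

Part 1 now follows from Theorem 5.1.

For Part 2, the same calculation shows that the prediction is $\mathsf{MP}$. Fact A.3 gives $c_n=n^{(1-b^2)/2+o(1)}$. If $b>\sqrt2$, then $c_n\to0$, and Part 4 of Theorem 5.1 yields the limit $\delta_0$. If $b\le\sqrt2$, restricting the expectation in $z_n$ to $\sqrt dS>b\sqrt{\log n}$ gives $z_n\ge n^{(1-b/\sqrt2)^2-o(1)}$. Hence
$$c_n/z_n\le n^{-(b-1/\sqrt2)^2+o(1)}\to0,$$
and Part 3 of Theorem 5.1 yields $\delta_0$. ∎

### D.2 Main Result 3: Proof of Theorem 6.1

**Proof of Part 1.** Choose $t>2$ with $bt<1+b^2/2$, and let
$$f(s):=\frac{e^{\lambda s}\,\mathbf 1\{\sqrt d\,s\le t\sqrt{\log n}\}}{n\,\mathbb Ee^{\lambda S}}.$$
By a union bound, with high probability no entry is truncated, and then $A$ is the row normalization of $B[f]$.

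By Fact A.3, $\|f\|_\infty\le n^{-c}$ for a small constant $c>0$. By Chernoff's bound, the truncated part of the kernel has $L^1(\mu)$ norm at most $n^{bt-t^2/2+o(1)}\le n^{-c}$. So $\|f\|_1\to1$. Bernstein's inequality then shows that all row sums of $B[f]$ are $1+o(1)$ with high probability, and that their maximum has bounded expectation.

Let $g:=f-\mathbb Ef(S)$. We have
$$\|g\|_{\rm op}\le\frac{\beta}{\sqrt d}+n^{-c}\to0,\qquad \|g\|_2^2\le\|f\|_\infty\|f\|_1\le n^{-c},$$
where the first bound uses Eq. (8). The largest squared row norm of $B[g]$ has expectation $O(n^{-c})$.

Given the keys, the rows of $B[g]$ are independent. The sum of their second-moment matrices is the Gram matrix of the functions $g_j:=g(\cdot,k_j)\in L^2(\mu)$, whose norm equals $\|\sum_jg_j\otimes g_j\|$. The $g_j$ are independent, and $\sum_j\mathbb E\,g_j\otimes g_j=g*g$. Applying Lemma A.5 first to the rows and then to the $g_j$ gives
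$$\mathbb E\|B[g]\|^2\le4\|g\|_{\rm op}^2+O(n^{-c}\log n)\to0.$$
Therefore $\|A-\frac1n\mathbf 1_n\mathbf 1_n^\top\|\to0$.

**Proof of Part 2.** Choose $b'\in(2-\sqrt2,\min\{b,\sqrt2\})$ and $t\in(1/b'+b'/2,\,2)$. Then $t>\sqrt2$. We first work at inverse temperature $b'\sqrt{\log n}$.

Call $(i,j)$ *high* if $\sqrt d\langle q_i,k_j\rangle>t\sqrt{\log n}$. By rotation invariance, these events are pairwise independent. So their number is concentrated around its mean $n^{2-t^2/2+o(1)}\to\infty$.

Fix $0<\eta<b't-1-b'^2/2$, and condition on $(i,j)$ being high. This does not change the law of any other single entry. By Markov's inequality, the following hold with probability $1-o(1)$:

- the other entries of row $i$ of $W$ sum to at most $n^{1+b'^2/2+\eta}=o(W_{ij})$;
- column $j$ contains no other high pair, because $t>\sqrt2$.

So, with high probability, a growing number of attention rows are within $o(1)$ of distinct coordinate vectors. Raising the inverse temperature to $\beta$ only increases the largest weight in each row. Any $m$ of these rows form a submatrix whose singular values are all $1+o(1)$. Hence $\sigma_m(A)\ge1-o(1)$. ∎

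### D.3 Proof of Proposition 7.1

Let $q_i$ and $k_j$ be the normalized rows of $Q$ and $K$. The logits of $A^G$ are those of $A$ multiplied by $\|Q_{i,*}\|_2\|K_{j,*}\|_2/d$. With high probability, all these factors are $1+O(\sqrt{\log n/d})$.

Suppose $\beta=O(\sqrt{\log n})$. With high probability all logits are $O(\log n)$, and so
$$A^G_{ij}=(1+o(1))A_{ij}\quad\text{uniformly in }i,j. \tag{9}$$
In Parts 1–4 of Theorem 5.1, the rescaled attention matrix has squared Frobenius norm $O(n)$ in probability, after an arbitrarily small fraction of rows is deleted. In Part 4 this holds because $\|A\|_F^2\le n$. In Parts 1–3, we delete the rows whose sum is not $(1+o(1))z_n$ or which contain a weight $\mathbf W_{ij}>R$, and use the second-moment bounds of Appendix C.1. So Eq. (9) and Fact A.1 transfer these parts, and with them Corollary 5.2.

Since $A$ is nonnegative, Eq. (9) also gives $\|A^G-A\|\le o(1)\|A\|$. This transfers Part 1 of Theorem 6.1.

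The proofs of Part 5 of Theorem 5.1 and Part 2 of Theorem 6.1 use estimates at an inverse temperature of order $\sqrt{\log n}$, where Eq. (9) applies. They then use only that the largest softmax weight increases with $\beta$, which also holds for $A^G$. ∎
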